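\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\title{A Short Convergence Proof of Accelerated Variance-Reduced Conditional Gradient Sliding for First-order and Zeroth-order Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The ARCS algorithm of Wei, Gu and Huang minimizes a smooth convex finite sum over a convex set without projections, using either gradients or function values. Its original analysis rests on two variance bounds and treats each oracle and each parameter regime separately. We give a short, self-contained proof of both the convex and the strongly-convex convergence theorem. No variance bound is used: the sampling error is controlled by evaluating the sampled function at one auxiliary point. Finite differences then enter as a small additive perturbation, so a single argument covers both oracles. All bounds are at least as strong as those originally stated, and in the convex case the finite-difference error no longer grows with the number of epochs. The algorithm and its parameters are unchanged, except that one misprinted step size is replaced by the value used in the original appendix.
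\end{abstract}

\section{Introduction}
We study the problem
\begin{equation}\label{problem}
\min_{x\in\cC}\Big\{f(x)=\frac1n\sum_{i=1}^n f_i(x)\Big\},
\end{equation}
in which the components $f_i$ are convex and $L$-smooth, their average is $\tau$-strongly-convex for some $\tau\ge0$, and linear functions are cheap to optimize over the convex set $\cC\subset\R^d$.

For this setting \citet{wei2021} designed the Accelerated variance-Reduced Conditional gradient Sliding (ARCS) algorithm. It is the Varag method of \citet{lan2019} with each proximal step solved approximately by conditional gradient iterations. Their main result bounds the expected error after $S$ epochs. It consists of one theorem for convex and one for strongly-convex problems, each with a first-order and a zeroth-order part (Table~\ref{table}).

The original proof first bounds the variance of the gradient estimator for each oracle. It then derives a one-step inequality for each oracle and refines it under strong convexity. Finally it sums over the inner loop once for convex problems and six more times for strongly-convex problems. We show that most of these stages can be removed.

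\begin{table}[t]
\caption{Error bounds for ARCS after $S$ epochs. Each has the form $K D_0(\log S+2)\cdot\text{rate}+\Delta$. The constant $K$ is listed as first-order/zeroth-order, and $\Delta=0$ in the first-order case. Here $m=S-s_0+4$; the other symbols are defined in Sections~\ref{sec:prelim} and~\ref{sec:alg}. \textbf{C} stands for convex and \textbf{SC} for strongly-convex.}
\label{table}
\centering\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{l|c|c|c|c|c}
\hline
 & & \multicolumn{2}{c|}{\citet{wei2021}} & \multicolumn{2}{c}{This paper}\\ \cline{3-6}
Regime & Rate & $K$ & Zeroth-order $\Delta$ & $K$ & Zeroth-order $\Delta$\\ \hline
\textbf{C}, $S\le s_0$ & $2^{-S-1}$ & 3/5 & $D\mu L\sqrt{d^2/2+2d}+\frac{\mu^2Ld}{2}$ & 3/5 & $D\mu L\sqrt d$\\
\textbf{C}, $S>s_0$ & $\frac1{nm^2}$ & 48/80 & $\ge 4mD\mu L\sqrt{d^2/2+2d}$ & 48/80 & $D\mu L\sqrt d$\\
\textbf{SC}, $S\le s_0$ & $2^{-S-1}$ & 3/5 & $\frac{\mu^2L^2d(d+4)}{4\tau}+2\mu^2Ld$ & 3/5 & $\frac{5\mu^2L^2d}{4\tau}$\\
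\textbf{SC}, $S>s_0$ & $\frac1n\rho^{s_0-S}$ & 5/8 & $\ge\frac{5\mu^2L^2d(d+4)}{\tau}$ & 3/5 & $\frac{10\mu^2L^2d}{\tau}$\\ \hline
\end{tabular}
\end{table}

\medskip\noindent\textbf{Contributions.} We prove all the bounds in Table~\ref{table} from the definitions of convexity and smoothness, without importing any result from the optimization literature. Three things make the proof short.
\begin{itemize}
\item \emph{No variance bound.} The sampling error is a covariance between the sampled gradient and the new iterate. We center the iterate instead of the gradient. Convexity and smoothness at one point then bound the covariance directly (Lemma~\ref{lem:step}).
\item \emph{No separate zeroth-order analysis.} That argument does not depend on how the new iterate was computed. It therefore applies to the exact-gradient estimator even along a zeroth-order run, and finite differences contribute a single additive term.
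\item \emph{One epoch inequality.} The same inequality (Lemma~\ref{lem:epoch}) yields both theorems by telescoping. Only one subcase needs a second weighting of the inner loop.
\end{itemize}
The proof also avoids three steps of the original argument that are not valid as written. They are listed at the end of Section~\ref{sec:alg}.

\section{Related Works}
\textbf{Conditional Gradient Algorithms.} The conditional gradient method goes back to \citet{frank1956}. Its use as the inner solver of an accelerated scheme, stopped by the test (\ref{stop}) below, is the sliding technique of \citet{lan2016}. \citet{hazan2016} combined sliding with the gradient estimator of \citet{johnson2013}.

\smallskip\noindent\textbf{Accelerated Variance Reduction.} The idea of pulling the iterates towards the snapshot, so that the sampling error cancels against the linearization error there, is due to \citet{allenzhu2017}. Apart from \citet{wei2021}, the work closest to ours is the analysis of Varag by \citet{lan2019}, which goes through a variance bound. We keep its overall plan (one step, one epoch, then telescoping) and its auxiliary center, called $z$ below. For $\tau=0$ our numbers $A_s+a_s$ and $A_s$ are the coefficients $\mathcal L_s$ and $\mathcal R_s$ of those two papers. \citet{lu2026} extend the convex analysis of Varag to a different kind of inexact proximal step. \citet{song2020} treat convex and strongly-convex problems together for another algorithm, based on dual averaging. Our auxiliary-point argument adapts the classical proof of co-coercivity \citep[Theorem~2.1.5]{nesterov2018}; the difference is that we choose the point from the centered iterate.

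\smallskip\noindent\textbf{Zeroth-Order Optimization.} Coordinate-wise differences were analyzed together with variance reduction by \citet{ji2019}, among others. \citet{chen2020} used them in an unconstrained version of Varag, with a convex error term that grows linearly in the number of epochs. \citet{daspremont2008} showed that bounded gradient errors need not accumulate in an accelerated method on a compact set, and our convex bound is an instance of this effect. \citet{zhang2026} also compare a finite-difference update with the exact one at the same input, for a distributed method.

\section{Preliminaries}\label{sec:prelim}
Throughout, $\|\cdot\|$ is the Euclidean norm and $x^*$ is a fixed solution of (\ref{problem}). Logarithms without a base are natural, so our bounds also hold if $\log S$ is read in base $2$.

\begin{definition}
A differentiable function $\phi:\R^d\to\R$ is $\tau$-strongly-convex and $L$-smooth if
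\[
\frac\tau2\|u-x\|^2\le\phi(u)-\phi(x)-\ip{\nabla\phi(x)}{u-x}\le\frac L2\|u-x\|^2\qquad\text{for all }u,x\in\R^d .
\]
For $\tau=0$ we say convex and $L$-smooth.
\end{definition}

\subsection{Assumptions}
\begin{assumption}\label{a1}
Every $f_i$ is convex and $L$-smooth, and $f$ is $\tau$-strongly-convex with $\tau\ge0$.
\end{assumption}
\begin{assumption}\label{a2}
The set $\cC$ is convex and compact, with diameter at most $D$.
\end{assumption}
This is the setting of \citet{wei2021}, where convexity of the components is part of the problem statement.

\subsection{Oracles}
A linear oracle, which minimizes a given linear function over $\cC$, is always available. In the \emph{first-order case} we may also query $\nabla f_i(x)$. In the \emph{zeroth-order case} we may query $f_i(x)$ instead.

\subsection{Zeroth-order Gradient Estimation}
Let $e_1,\dots,e_d$ be the standard basis and let $\mu>0$. To describe both cases at once, put
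\[
\hat\nabla\phi(x)=\begin{cases}\nabla\phi(x)&\text{(first-order)},\\[2pt]
\displaystyle\sum_{j=1}^d\frac{\phi(x+\mu e_j)-\phi(x-\mu e_j)}{2\mu}\,e_j&\text{(zeroth-order)}.\end{cases}
\]

\section{Algorithms and Analyses}\label{sec:alg}
Algorithm~\ref{algo} restates ARCS. Its snapshot weight $p_s$ equals $1/2$ in both theorems, and its tolerance does not vary within an epoch, so we have built in these choices.

\begin{algorithm}[ht]
\caption{ARCS \citep{wei2021}}\label{algo}
\begin{algorithmic}[1]
\STATE Start from $\tilde x^0=x^0\in\cC$.
\FOR{$s=1,2,\dots$}
\STATE Write $\alpha,\gamma,\eta,T$ for $\alpha_s,\gamma_s,\eta_s,T_s$, and let $q=\frac12-\alpha$.
\STATE Let $x_0=x^{s-1}$ and $\bar x_0=\tilde x=\tilde x^{s-1}$. Compute $\hat\nabla f(\tilde x)$.
\FOR{$t=1,\dots,T$}
\STATE $\underline x_t=\big[(1+\tau\gamma)(q\bar x_{t-1}+\frac12\tilde x)+\alpha x_{t-1}\big]\big/\big[1+\tau\gamma(1-\alpha)\big]$.
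\STATE Draw a fresh uniform index $i\in\{1,\dots,n\}$ and let $G_t=\hat\nabla f_i(\underline x_t)-\hat\nabla f_i(\tilde x)+\hat\nabla f(\tilde x)$.
\STATE Let $h(x)=\gamma\ip{G_t}{x}+\frac{\tau\gamma}2\|x-\underline x_t\|^2+\frac12\|x-x_{t-1}\|^2$.
\STATE From $x_{t-1}$, take conditional gradient steps on $h$ with exact line search until the current point $x_t\in\cC$ satisfies (\ref{stop}).
\STATE $\bar x_t=q\bar x_{t-1}+\frac12\tilde x+\alpha x_t$.
\ENDFOR
\STATE $x^s=x_T$ and $\tilde x^s=\sum_{t=1}^T\theta_t\bar x_t\big/\sum_{t=1}^T\theta_t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The only property of the inner solver that we use is its stopping test,
\begin{equation}\label{stop}
\max_{x\in\cC}\ip{\nabla h(x_t)}{x_t-x}\le\eta .
\end{equation}
For $\eta>0$ the test is eventually met, since each step taken while it fails lowers $h$ by at least $\frac\eta2\min\{1,\eta/((1+\tau\gamma)D^2)\}$.

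Fix a constant $c\ge3$. The choices of \citet{wei2021} are $c=3$ in the first-order case and $c=5$ in the zeroth-order case. Let $\kappa=\tau$ in the first-order case and $\kappa=\tau/2$ in the zeroth-order case. Both theorems use the parameters
\begin{equation}\label{params}
\begin{gathered}
s_0=\lfloor\log_2n\rfloor+1,\qquad T_s=2^{\min\{s,s_0\}-1},\qquad D_0=4\big(f(x^0)-f(x^*)\big)+cL\|x^0-x^*\|^2,\\
\gamma_s=\frac1{cL\alpha_s},\qquad \Gamma_t=(1+\kappa\gamma_s)^t,\qquad
\theta_t=\begin{cases}\Gamma_{t-1}-q\Gamma_t,&t<T_s,\\ \Gamma_{t-1},&t=T_s.\end{cases}
\end{gathered}
\end{equation}
For $\tau=0$ these weights are $\frac12+\alpha_s,\dots,\frac12+\alpha_s,1$. They agree with those of the original convex theorem up to the common factor $\gamma_s/\alpha_s$, which does not affect $\tilde x^s$. Note also that $T_{s_0}\ge(n+1)/2$.

We begin with convex problems. The proof is in Appendix~\ref{app:convex}.

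\begin{theorem}[Convex]\label{thm:convex}
Let Assumptions~\ref{a1} and~\ref{a2} hold with $\tau=0$. Run Algorithm~\ref{algo} with (\ref{params}) and
\[
\alpha_s=\frac2{\max\{4,\,s-s_0+4\}},\qquad\eta_s=\frac{D_0}{sT_sL}.
\]
Then
\[
\E\big[f(\tilde x^S)-f(x^*)\big]\le\begin{cases}
\dfrac{cD_0(\log S+2)}{2^{S+1}}+2b,&1\le S\le s_0,\\[10pt]
\dfrac{16cD_0(\log S+2)}{n(S-s_0+4)^2}+2b,&S>s_0,\end{cases}
\]
where

$\bullet$ in the first-order case, $b=0$;

$\bullet$ in the zeroth-order case, $b=\frac12D\mu L\sqrt d$.
\end{theorem}

An epoch costs at most $3n$ gradient queries or $6nd$ function queries. If $2b\le\epsilon/2$, then $s_0+\tO(1+\sqrt{D_0/(n\epsilon)})$ epochs give expected error $\epsilon$, where $c$ is fixed and $\tO$ suppresses logarithmic factors. This gives the following count.

\begin{corollary}
In the setting of Theorem~\ref{thm:convex}, expected error $\epsilon$ is reached with $\tO(n+\sqrt{nD_0/\epsilon})$ gradient queries, or with $\tO(nd+d\sqrt{nD_0/\epsilon})$ function queries if $\mu\le\epsilon/(2DL\sqrt d)$.
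\end{corollary}

Taking $c=3$ and $c=5$ gives the original constants $3,48$ and $5,80$. Since $d\le d^2/2+2d$, the term $2b$ is smaller than both original additive terms. We turn to strongly-convex problems, with the proof in Appendix~\ref{app:strong}.

\begin{theorem}[Strongly-convex]\label{thm:strong}
Let Assumptions~\ref{a1} and~\ref{a2} hold with $\tau>0$, and put $\varsigma=cL/(4\tau)$. Run Algorithm~\ref{algo} with (\ref{params}) and
\[
(\alpha_s,\eta_s)=\begin{cases}
\big(\frac12,\ \frac{D_0}{sT_sL}\big),&s\le s_0,\\[4pt]
\big(\frac12,\ (\frac45)^{s-s_0-1}\frac{D_0}{snL}\big),&s>s_0,\ n\ge\varsigma,\\[4pt]
\big(\sqrt{\frac{n}{4\varsigma}},\ \Gamma_{T_{s_0}}^{-(s-s_0-1)}\frac{D_0}{snL}\big),&s>s_0,\ n<\varsigma.
\end{cases}
\]
Then
\[
\E\big[f(\tilde x^S)-f(x^*)\big]\le\begin{cases}
\dfrac{cD_0(\log S+2)}{2^{S+1}}+b,&1\le S\le s_0,\\[10pt]
\rho^{-(S-s_0)}\dfrac{cD_0(\log S+2)}{n}+8b,&S>s_0,\end{cases}
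\]
where $\rho=\frac54$ if $n\ge\varsigma$, and

$\bullet$ in the first-order case, $b=0$, and $\rho=1+\frac12\sqrt{\frac{n\tau}{cL}}$ if $n<\varsigma$;

$\bullet$ in the zeroth-order case, $b=\frac{5\mu^2L^2d}{4\tau}$, and $\rho=1+\frac14\sqrt{\frac{n\tau}{cL}}$ if $n<\varsigma$.
\end{theorem}

If $8b\le\epsilon/2$, then $s_0+\tO(1+\sqrt{L/(n\tau)})$ epochs suffice, and we obtain the following.

\begin{corollary}
In the setting of Theorem~\ref{thm:strong}, expected error $\epsilon$ is reached with $\tO(n+\sqrt{nL/\tau})$ gradient queries, or with $\tO(nd+d\sqrt{nL/\tau})$ function queries if $\mu^2\le\epsilon\tau/(20L^2d)$.
\end{corollary}

For $c=3$ and $c=5$ the rates $\rho$ are the original ones. The constants and additive terms are no larger, because $5\le d+4$. One correction to the original statement is necessary. Its zeroth-order part prints $\gamma_s=1/(12dL\alpha_s)$, while its proof uses $\gamma_s=1/(5L\alpha_s)$ throughout. We use the latter value, since the statement is false with the former (Appendix~\ref{app:misprint}).

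Three steps in the appendix of \citet{wei2021} could not have been reused.
\begin{itemize}
\item[a)] The zeroth-order one-step lemma assumes $p_s>4L\alpha_s\gamma_s/(1+\tau\gamma_s-L\alpha_s\gamma_s)$. For $\tau=0$ and the prescribed parameters this reads $\frac12>1$. Lemma~\ref{lem:step} needs only $c\ge3$.
\item[b)] In the first $s_0$ strongly-convex epochs, Jensen's inequality is applied with equal weights, although the prescribed weights are $\Gamma_{t-1}$. We work with the prescribed weights.
\item[c)] In the zeroth-order case with $n\ge\varsigma$, the claim $\Gamma_{T_s}\ge\frac54$ comes from evaluating $\tau\gamma_sn/4$ as $\tau n/(5L)$. Its value is $\tau n/(10L)$, which gives only $\frac98$. The second weighting in Appendix~\ref{app:strong} recovers the rate $\frac54$.
\end{itemize}

\section{Conclusion}
Both convergence theorems for ARCS follow from a single one-step inequality, valid for gradients and for finite differences. Its proof bounds the covariance between the sample and the new iterate, and needs no variance estimate. It also shows that the zeroth-order method can use the first-order step size, and that its finite-difference error stays bounded over all epochs.

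\appendix

\section{Fundamental Lemmas}
We write
\[
F(x)=f(x)-f(x^*),\quad V(x)=\tfrac12\|x-x^*\|^2,\quad F_s=\E F(\tilde x^s),\quad V_s=\E V(x^s),\quad H_S=\sum_{s=1}^S\frac1s .
\]
Then $H_S\le\log S+1$, and the definition of $D_0$ gives
\begin{equation}\label{init}
\frac{2}{cL}F_0+V_0=\frac{D_0}{2cL}\le\frac{D_0}{L}.
\end{equation}
Both lemmas hold in the setting of either theorem, with $b$ as defined there. Put $\hat\tau=\tau$ in the first-order case and $\hat\tau=\frac9{10}\tau$ in the zeroth-order case, so that $\kappa\le\hat\tau$.

\begin{lemma}[One step]\label{lem:step}
For every $r\le1+\hat\tau\gamma$,
\begin{equation}\label{step}
\frac\gamma\alpha\,\E\Big[F(\bar x_t)-qF(\bar x_{t-1})-\frac12F(\tilde x)\Big]+r\,\E V(x_t)\le\E V(x_{t-1})+\eta+\gamma b .
\end{equation}
\end{lemma}

\begin{proof}
Condition on everything before the index $i$ is drawn. Put $y=\underline x_t$, $\lambda=1+\tau\gamma$ and $z=(x_{t-1}+\tau\gamma y)/\lambda$. The updates of Algorithm~\ref{algo} then read
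\[
y=q\bar x_{t-1}+\tfrac12\tilde x+\alpha z,\qquad v:=\bar x_t-y=\alpha(x_t-z),\qquad\nabla h(x_t)=\gamma G_t+\lambda(x_t-z).
\]
Let $\ell$ and $\ell_i$ be the linearizations of $f$ and $f_i$ at $y$. Smoothness gives $f(\bar x_t)\le\ell(\bar x_t)+\frac L2\|v\|^2$. Since $\ell$ is affine, $\ell(\bar x_{t-1})\le f(\bar x_{t-1})$ and $\ell(x^*)\le f(x^*)-\tau V(y)$, we get
\begin{equation}\label{descent}
F(\bar x_t)\le qF(\bar x_{t-1})+\tfrac12\big(\ell(\tilde x)-f(x^*)\big)-\alpha\tau V(y)+\tfrac L2\|v\|^2+\alpha\ip{\nabla f(y)}{x_t-x^*}.
\end{equation}
Let $g=\nabla f_i(y)-\nabla f_i(\tilde x)+\nabla f(\tilde x)$. We split $\nabla f(y)=G_t+(\nabla f(y)-g)+(g-G_t)$ in the last term and bound the three parts.

\emph{The inner solver.} Taking $x=x^*$ in (\ref{stop}) gives
\[
\gamma\ip{G_t}{x_t-x^*}\le\eta+\lambda\ip{x_t-z}{x^*-x_t}=\eta+\lambda\big(V(z)-V(x_t)-\tfrac12\|x_t-z\|^2\big).
\]
We have $\lambda V(z)\le V(x_{t-1})+\tau\gamma V(y)$ by convexity, and $\lambda/(\alpha\gamma)\ge3L$. Hence
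\begin{equation}\label{solver}
\alpha\ip{G_t}{x_t-x^*}\le\frac\alpha\gamma\big(\eta+V(x_{t-1})-\lambda V(x_t)\big)+\alpha\tau V(y)-\tfrac{3L}2\|v\|^2 .
\end{equation}

\emph{The sampling error.} Put $w=v-\E v=\alpha(x_t-\E x_t)$ and $\xi=\nabla f_i(\tilde x)-\nabla f_i(y)$. Convexity and smoothness of $f_i$ give
\[
\ell_i(\tilde x)-2\ip{\nabla f_i(y)}{w}\le f_i(\tilde x-2w)\le f_i(\tilde x)-2\ip{\nabla f_i(\tilde x)}{w}+2L\|w\|^2,
\]
so $\ip\xi w\le\frac12(f_i(\tilde x)-\ell_i(\tilde x))+L\|w\|^2$. Since $\nabla f(y)-g=\xi-\E\xi$ and $\E\|w\|^2\le\E\|v\|^2$,
\begin{equation}\label{sampling}
\alpha\,\E\ip{\nabla f(y)-g}{x_t-x^*}=\E\ip\xi w\le\tfrac12\big(f(\tilde x)-\ell(\tilde x)\big)+L\,\E\|v\|^2 .
\end{equation}

\emph{The finite-difference error.} We have
\begin{equation}\label{bias}
\alpha\,\E\ip{g-G_t}{x_t-x^*}\le\alpha b+\alpha(\tau-\hat\tau)\,\E V(x_t).
\end{equation}
In the first-order case both sides vanish. In the zeroth-order case, Lemma~\ref{lem:fd} and the Cauchy--Schwarz inequality bound the left side by $\alpha\beta\sigma$, where $\beta=\frac12\mu L\sqrt d$ and $\sigma^2=2\E V(x_t)$. Now use $\sigma\le D$ if $\tau=0$, and $\beta\sigma\le5\beta^2/\tau+\tau\sigma^2/20$ if $\tau>0$.

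Substitute (\ref{solver})--(\ref{bias}) into the expectation of (\ref{descent}). The terms in $\ell(\tilde x)$, $V(y)$ and $\|v\|^2$ cancel. Multiplying by $\gamma/\alpha$ and taking total expectations gives (\ref{step}) for $r=1+\hat\tau\gamma$, and hence for every smaller $r$.
\end{proof}

\begin{lemma}[One epoch]\label{lem:epoch}
In epoch $s$ put $W_s=\sum_{t=1}^{T}\Gamma_{t-1}$, $a_s=\gamma W_s$ and $A_s=\frac\gamma\alpha\big(q+\frac12W_s\big)$. Then
\begin{equation}\label{epoch}
(A_s+a_s)F_s+\Gamma_TV_s\le A_sF_{s-1}+V_{s-1}+W_s\eta_s+a_sb .
\end{equation}
\end{lemma}

\begin{proof}
The weights $\theta_t$ are positive because $q(1+\kappa\gamma)<1$. Indeed $0\le q<\frac12$, and unless $q=0$ or $\tau=0$ we have $\tau\gamma=\alpha/n\le\frac12$. Thus $\bar x_t$ and $\tilde x^s$ lie in $\cC$, where $F\ge0$.

Take $r=1+\kappa\gamma$ in (\ref{step}), multiply by $\Gamma_{t-1}=r^{t-1}$ and sum over $t$. As $\bar x_0=\tilde x$, this gives
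\[
\frac\gamma\alpha\sum_{t=1}^T\theta_t\,\E F(\bar x_t)-A_sF_{s-1}+\Gamma_TV_s\le V_{s-1}+W_s(\eta_s+\gamma b).
\]
Finally $\frac\gamma\alpha\sum_t\theta_t=\frac\gamma\alpha\big(W_s-q(W_s-1)\big)=A_s+a_s$, so Jensen's inequality yields (\ref{epoch}).
\end{proof}

\section{Proof of Theorem~\ref{thm:convex}}\label{app:convex}
Here $\Gamma_t=1$, $W_s=T_s$ and $W_s\eta_s=D_0/(sL)$. With $m=2/\alpha_s$ and $T=T_s$,
\[
8cL\,a_s=4mT,\qquad 8cL\,A_s=m^2T+m(m-4).
\]
If $s<s_0$, then $m$ stays at $4$ and $T$ doubles, so $A_{s+1}-A_s=a_s$. If $s\ge s_0$, then $T$ stays fixed and $m$ increases by one, so $8cL(A_{s+1}-A_s)=(2m+1)T+2m-3$, which lies between $2mT$ and $4mT$. In both cases
\[
\tfrac12a_s\le A_{s+1}-A_s\le a_s .
\]
The upper bound makes (\ref{epoch}) telescope, and the two bounds together give $\sum_{s\le S}a_s\le2A_{S+1}\le2(A_S+a_S)$. Since $A_1=2/(cL)$, summing (\ref{epoch}) and using (\ref{init}) gives
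\[
F_S\le\frac{D_0(H_S+1)}{L(A_S+a_S)}+2b .
\]
For $S\le s_0$ we have $A_S+a_S=2^{S+1}/(cL)$. For $S>s_0$ we have $A_S\ge n(S-s_0+4)^2/(16cL)$, because $T_S\ge n/2$. These are the two stated bounds.\qed

\section{Proof of Theorem~\ref{thm:strong}}\label{app:strong}
\textbf{Epochs $s\le s_0$.} Here $q=0$, $\gamma=2/(cL)$ and $A_s=a_s$. The sequence $\Gamma_t$ is increasing and is the same in all these epochs. Hence $\omega_s=T_s/W_s$, the reciprocal of the mean of its first $T_s$ terms, is nonincreasing, and $\omega_1=1$. Multiply (\ref{epoch}) by $\omega_s$ and use $\omega_sa_s=2^s/(cL)$ and $\Gamma_T\ge1$:
\[
\frac{2^{s+1}}{cL}F_s+\omega_sV_s\le\frac{2^s}{cL}F_{s-1}+\omega_sV_{s-1}+\frac{D_0}{sL}+\frac{2^s}{cL}\,b .
\]
Sum over $s\le S$, use (\ref{init}), and divide by $2\omega_Sa_S=2^{S+1}/(cL)$. We obtain
\begin{equation}\label{early}
F_S+\frac{V_S}{2a_S}\le\frac{cD_0(H_S+1)}{2^{S+1}}+b\qquad(1\le S\le s_0),
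\end{equation}
which contains the first bound.

\medskip\noindent\textbf{Epochs $s>s_0$.} Now $\alpha,\gamma,T,\Gamma_t,W,a,A$ do not depend on $s$. We have $a\ge a_{s_0}$ because $\gamma\ge\gamma_{s_0}$, and $\alpha\le a/A\le2\alpha\le1$ because $0\le q\le W/2$. The definition of $\rho$ gives $1+\alpha/4\le\rho\le1+\alpha$. Moreover,
\begin{equation}\label{gammaT}
\text{if $n<\varsigma$, then $\tau\gamma n=\alpha$ and so }\ \Gamma_T\ge1+\kappa\gamma n/2=\rho .
\end{equation}
We claim that there is a constant $B\ge a$ for which $\Phi_s=F_s+V_s/B$ satisfies
\begin{equation}\label{contract}
\rho\,\Phi_s\le\Phi_{s-1}+2\alpha\,(\eta_s/\gamma+b)\qquad(s>s_0).
\end{equation}
If $\Gamma_T\ge\rho$, divide (\ref{epoch}) by $A$ and take $B=A$.

If $\Gamma_T<\rho$, then $n\ge\varsigma$ by (\ref{gammaT}). So $\alpha=\frac12$, $q=0$, $\rho=\frac54$ and $\tau\gamma\ge\frac1{2n}$. We may take $r=(5/4)^{1/T}$ in (\ref{step}), because $\log(1+x)\ge x/(1+x)$ gives
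\[
T\log(1+\hat\tau\gamma)\ge\frac{n+1}2\cdot\frac{0.45}{n+0.45}\ge0.225>\log\frac54 .
\]
Since $\Gamma_T<r^T$, we have $1\le\theta_t=\Gamma_{t-1}\le r^{t-1}\le\frac54$. Multiplying (\ref{step}) by $r^{t-1}$, summing, and applying Jensen's inequality therefore gives
\[
2aF_s+\tfrac54V_s\le V_{s-1}+\tfrac54a\,(F_{s-1}+\eta_s/\gamma+b).
\]
Dividing by $B=\frac54a$ proves (\ref{contract}), as $\frac85\ge\frac54$.

It remains to unroll (\ref{contract}). We have $2\alpha/\gamma=2cL\alpha^2\le cL$ and $2\alpha\le8(\rho-1)$. By (\ref{gammaT}), $\eta_s\le\rho^{-(s-s_0-1)}D_0/(snL)$ in both regimes. Hence
\[
\rho^{s-s_0}(\Phi_s-8b)\le\rho^{s-s_0-1}(\Phi_{s-1}-8b)+\frac{cD_0}{sn}.
\]
Since $B\ge a_{s_0}$ and $2^{s_0}\ge n$, doubling (\ref{early}) gives $\Phi_{s_0}\le cD_0(H_{s_0}+1)/n+2b$. Summing over $s_0<s\le S$ yields
\[
\rho^{S-s_0}(\Phi_S-8b)\le\frac{cD_0(H_S+1)}{n},
\]
and the second bound follows from $F_S\le\Phi_S$.\qed

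\section{Auxiliary Lemma}
\begin{lemma}[Finite differences]\label{lem:fd}
In the zeroth-order case, with the notation of the proof of Lemma~\ref{lem:step}, $\big(\E\|G_t-g\|^2\big)^{1/2}\le\frac12\mu L\sqrt d$.
\end{lemma}

\begin{proof}
Let $\varepsilon_i=\hat\nabla f_i-\nabla f_i$. The two remainders $f_i(x\pm\mu e_j)-f_i(x)\mp\mu\,\partial_jf_i(x)$ lie in $[0,L\mu^2/2]$, and the $j$th coordinate of $\varepsilon_i(x)$ is their difference divided by $2\mu$. Thus $\|\varepsilon_i(x)\|\le\frac14\mu L\sqrt d$ for every $x$. Now
\[
G_t-g=\varepsilon_i(y)-\big(\varepsilon_i(\tilde x)-\E\varepsilon_i(\tilde x)\big).
\]
Centering does not increase a second moment, so the triangle inequality in $L^2$ gives the claim.
\end{proof}

\section{The Misprinted Step Size}\label{app:misprint}
This section is not used in the proofs. It shows that the zeroth-order strongly-convex bound of \citet{wei2021} fails if $\gamma_s=1/(12dL\alpha_s)$ is taken literally.

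Let $d=50$ and $n=128$, let $\cC$ be the unit ball, and take $f_i(x)=\frac12\|x\|^2$ and $\|x^0\|=1$. Then $L=\tau=1$, $D_0=7$, $s_0=8$, and central differences are exact. Suppose $s\le8$ and all current iterates equal $x^0$. Then $\underline x_t=G_t=x^0$, and the left side of (\ref{stop}) at $x^0$ equals $2\gamma_s=\frac1{150}<\frac7{1024}\le\eta_s$. So the algorithm does not move, and $f(\tilde x^8)-f(x^*)=\frac12$. The asserted bound is at most $\frac{175}{512}+\mathcal O(\mu^2)$, even with $\log S$ in base $2$, and this is less than $\frac12$ for small $\mu$.

\end{document}
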